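# Exact Lasso Updates and Conformal Prediction in √N Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction, the jackknife+ and online regression all refit a model after one data point is added, removed or relabeled. For the Lasso, homotopy algorithms do this exactly, spending one pivot on each change of support. These algorithms are fast in experiments. But the number of pivots is exponential in the worst case, and its typical size has been unknown. We study $N$ i.i.d. points in dimension $D$ with sub-Gaussian tails and a smooth covariate density. If the Lasso selects $k$ features on average, we show that moving one label by a unit amount takes $O(k\log(eD/k)/\sqrt N)$ expected pivots. We need no ridge penalty, incoherence, sparse signal or correctly specified model. When $D$ is proportional to $N$ and the penalty has its usual scale, we prove that adding or removing a point takes $\Theta(\sqrt N)$ expected pivots, for every distribution in our class. In that regime, exact conformal prediction over the observed range of labels costs the same per test point as the closed form for ridge regression, up to a logarithmic factor.

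## 1 Introduction

Users of a predictive model often need to know how far to trust each prediction. Full conformal prediction (Vovk et al., 2005) provides intervals with finite-sample coverage and holds out no data. Its price is one refit of the model for every candidate label of the test point. Similar refits arise in the jackknife+ (Barber et al., 2021), which removes each point in turn, and in online regression, where points arrive and expire.

For ridge regression these refits have a closed form (Nouretdinov et al., 2001). For the Lasso, one can instead follow a piecewise linear path from the old solution to the new one. Garrigues and El Ghaoui (2008) introduced such a homotopy for online updates, and Lei (2019) developed one for exact conformal prediction. Their cost is governed by the number of *pivots*, the points at which a feature enters or leaves the support. Both papers find the method fast in experiments. To our knowledge, though, no subexponential bound on its number of pivots is known in high-dimensional settings where the support does change.

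Three lines of work bear on this question. (#1) One can give up exactness, by discretizing the labels or following the path approximately (Chen et al., 2018; Ndiaye and Takeuchi, 2019; Guha et al., 2023). (#2) One can study the *regularization* path, on which the penalty moves and the data stay fixed. That path can be exponentially long (Mairal and Yu, 2012). Under Gaussian perturbations of relative size $\sigma$, Li and Singer (2018) bound its length by $O(N^{1.1}D^6\sigma^{-6})$ with constant probability, and Sharma (2026) by $O(ND^{5/2}\sigma^{-2}\log(ND/\sigma))$ in expectation. Bounds of this size could not explain why updating beats refitting. (#3) One can compare the two *endpoints* of an update. Auddy et al. (2023) do so for an $\ell_1$ penalty with an added ridge term. Lin et al. (2026) bound the discrepancy between the full and leave-one-out active sets by $O_P(\sqrt N\log^{3/2}N)$ for blockwise nonsmooth penalties. Such results do not control pivots, since a feature can enter and leave many times between the endpoints.

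We count the pivots along the whole path. Theorem 2 bounds them by the support size divided by $\sqrt N$, up to logarithmic factors, even when $D\gg N$. Theorem 3 shows that the exact order is $\sqrt N$ when $D$ is proportional to $N$. For the Lasso, this also gives an endpoint bound with no logarithmic factor, together with a matching lower bound for the signed support. Our main tool, Theorem 1, bounds the expected number of pivots using only the inactive features that are close to entering.

**Fixed vs. varying penalty.** We hold the penalty fixed while the data point changes. Some online methods also adjust the penalty between observations. That step follows the regularization path, and we do not count it.

## 2 Overview of homotopies

Consider data $(x_n,y_n)\in\mathbb R^D\times\mathbb R$ for $n\in[N]$, with $N\ge2$. Let $X$ have rows $x_n$ and columns $X_d$, and let $\mathbf e$ be the last coordinate vector of $\mathbb R^N$. Unmarked norms are Euclidean. We write $\bar u:=u/\|u\|$, with $\bar 0:=0$. For $\lambda>0$, shift the last label by $t$ and define

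$$
\theta(t):=\arg\min_\theta\ \tfrac12\|y+t\mathbf e-X\theta\|^2+\lambda\|\theta\|_1,\qquad r(t):=y+t\mathbf e-X\theta(t). \tag{1}
$$

Let $S(t):=\operatorname{supp}\theta(t)$ and $\xi_d(t):=X_d^\top r(t)$. The optimality conditions say that $|\xi_d|\le\lambda$ for all $d$, and that $\xi_d=\lambda\operatorname{sign}\theta_d$ for $d\in S$. When $X$ has a density, $\theta(t)$ is almost surely unique, continuous and piecewise affine (Appendix A). If $\Pi_S$ projects onto the span of the columns in $S$, then

$$
r'(t)=(I-\Pi_{S(t)})\,\mathbf e \tag{2}
$$

for all but finitely many $t$. At the remaining points we take (2) as a definition.

**Definition 1.** A *pivot* is a pair $(t,d)$ with $\theta_d(t)=0$ and $|\xi_d(t)|=\lambda$. We write $\operatorname{Piv}(I)$ for the number of pivots with $t\in I$.

The signs of $\theta(t)$ change only at pivots, and a homotopy algorithm takes one step per pivot. We consider two intervals.

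**Updates.** Let $\theta^\circ$ be the Lasso fit to the first $N-1$ points, and let $t_*:=x_N^\top\theta^\circ-y_N$. Then $\theta(t_*)=\theta^\circ$, while $\theta(0)$ is the fit to all $N$ points. Adding or removing the last point thus traverses the closed interval $I_{\rm upd}$ between $t_*$ and $0$. Raising that point's weight $w$ from 0 to 1, as Garrigues and El Ghaoui do, traces the same path, with $t=-(1-w)(y_N-x_N^\top\theta)$.

**Conformal prediction.** Here $y_N$ is unobserved and serves only as an origin for $t$. The candidate label $y_N+t$ is accepted or rejected according to the rank of $|r_N(t)|$ among the absolute residuals. As is customary, we search over the range of the training labels, which loses at most $2/N$ in coverage. Let $I_{\rm conf}$ be the smallest interval that contains $t_*$ and these values of $t$.

## 3 Problems in counting pivots

The first problem is that a useful bound needs assumptions on the data.

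**Proposition 1.** *For each $D$ and $\lambda>0$, there is a dataset with $N=D+1$ and $\operatorname{Piv}(I_{\rm upd})\ge(3^D-1)/2$.*

The second problem is dependence between features. Let $r^d(t)$ be the residual in (1) after deleting column $d$. The pivots of feature $d$ are the solutions of $|X_d^\top r^d(t)|=\lambda$. Given the labels and the other columns, $r^d$ is a fixed curve, so the Kac–Rice formula (Azaïs and Wschebor, 2009) counts these solutions. For the regularization path, Li and Singer (2018) use column deletion, and Sharma (2026) combines column conditioning with a Gaussian zero-crossing identity.

The resulting count involves the speed $|X_d^\top (r^d)'|$. When features are dependent, the conditional mean of $X_d$ can have norm of order $\sqrt N$. Bounding each speed separately then gives only about $D$ pivots in total. One would like to use the operator norm of $X$ to show that most speeds are small. But each feature comes with its own curve $r^d$.

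**Counting from the inactive side.** All of these curves agree with $r$ wherever their own feature is inactive. We therefore integrate by parts, moving the Kac–Rice integral from the boundary $|X_d^\top r^d|=\lambda$ into a slab on its inactive side. There we can sum over features along a single curve.

## 4 Number of pivots in high dimensions

Our first assumption rules out sharp peaks in the covariate density.

**Assumption 1.** The pairs $(x_n,y_n)$ are i.i.d. Given $y_n$, the vector $x_n$ has a positive, twice continuously differentiable density $f(\cdot\mid y_n)$ with $\nabla_x^2\log f\succeq-K^2I$.

Let $s_d\in\mathbb R^N$ have entries $\partial_d\log f(x_n\mid y_n)$. For $0<\Delta\le\lambda/2$, define the *nearly active* set and an associated rate:

$$
J(t):=\{d:\lambda-\Delta<|\xi_d(t)|<\lambda\},\qquad
\Gamma(t):=\sum_{d\in J(t)}\left(\frac{|\xi_d'(t)|}{\Delta}+\frac{|\xi_d'(t)|\,|s_d^\top\bar r(t)|+1}{\|r(t)\|}\right).
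$$

**Theorem 1.** *Take Assumption 1. Let $I=\{t:(t,y,r(t))\in B\}$ for a fixed Borel set $B$. Then*

$$
\mathbb E\operatorname{Piv}(I)\le\mathbb E\int_I\Gamma(t)\,dt .
$$

The random interval $I_{\rm upd}$ has the required form (Lemma 1). To evaluate the bound we need two more assumptions. The first controls the tails and fixes the scale of the labels.

**Assumption 2.** $\mathbb Ey_n^2=1$, and $\mathbb E\exp(\langle(x_n,y_n),v\rangle^2/K^2)\le2$ for every unit vector $v\in\mathbb R^{D+1}$.

Assumptions 1 and 2 hold with a dimension-free $K$ for linear and logistic models with well-conditioned Gaussian covariates and bounded signal-to-noise ratio. They also hold when $x_n=a_n+\sigma g_n$, where $(a_n,y_n)$ is *any* sub-Gaussian pair with $\mathbb Ey_n^2=1$, the constant $\sigma$ is positive, and $g_n$ is independent standard Gaussian noise. Indeed, $f(x\mid y)\exp(\|x\|^2/2\sigma^2)$ is then a mixture of exponentials of linear functions, and so is log-convex.

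Our last assumption keeps the penalty away from zero.

**Assumption 3.** For some constant $\lambda_0>0$, we have $\lambda\ge\lambda_0\sqrt{N\ell}$, where $\ell:=\log(e+D/N)$.

The constant $\lambda_0$ may be arbitrarily small. So we allow penalties far below those needed for support recovery.

Throughout, $c,C>0$ denote constants that depend only on $K$ and $\lambda_0$, and on $\gamma$ where it appears. Their values may change between occurrences.

### 4.1 General dimension

Let $k:=\max\{1,\mathbb E|S(0)|\}$ and $L:=\log(eD/k)$.

**Theorem 2 (General dimension).** *Take Assumptions 1–3.*

*(a) If $1\le T\le c\sqrt N/L$, then*
$$
\mathbb E\operatorname{Piv}([-T,T])\le C\,T\,\frac{kL}{\sqrt N}.
$$

*(b) If $\log(ND)\le cN^{1/3}$, then*
$$
\mathbb E\operatorname{Piv}(I_{\rm upd})+\mathbb E\operatorname{Piv}(I_{\rm conf})\le C\sqrt{\log(ND)}\ \frac{kL}{\sqrt N}.
$$

Since $t_*=O_P(1)$ by Lemma 3, part (a) also gives $\operatorname{Piv}(I_{\rm upd})=O_P(kL/\sqrt N)$ whenever $L=o(\sqrt N)$. By comparison, refitting along the regularization path takes at least $|S(0)|$ pivots. The next result shows that the factor $k/\sqrt N$ cannot be improved in any regime.

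**Proposition 2.** *If all entries of $X$ and $y$ are independent standard Gaussians, then for all $N\ge2$, $D$ and $\lambda>0$, we have $\mathbb E\operatorname{Piv}(I_{\rm upd})\ge c\,\mathbb E|S(0)|/\sqrt N$ with an absolute constant $c$.*

### 4.2 Proportional dimension

When $D$ is proportional to $N$, we find the exact order for every distribution that meets our assumptions.

**Theorem 3 (Proportional dimension).** *Take Assumptions 1–3, and suppose $D\le\gamma N$. Then*
$$
\mathbb E\operatorname{Piv}(I_{\rm upd})\le C\sqrt N .
$$
*If also $D\ge N/\gamma$ and $\lambda\le\gamma\sqrt N$, then for $N\ge C$,*
$$
\mathbb E\operatorname{Piv}(I_{\rm upd})\ \ge\ \mathbb E\,\#\{d:\operatorname{sign}\theta_d(0)\ne\operatorname{sign}\theta_d^\circ\}\ \ge\ c\sqrt N .
$$

Here signs take values in $\{-1,0,1\}$. Consider any method that changes the signed support one coordinate at a time. Theorem 3 says that the homotopy is optimal among such methods, up to a constant factor in expectation. By symmetry, all $N$ leave-one-out fits together take $\Theta(N^{3/2})$ expected pivots.

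### 4.3 Running time

A direct implementation spends order $ND$ operations per pivot when the support is large. With few pivots, it pays to reuse one factorization, as in the Schur-complement method of Gill et al. (1990).

**Proposition 3.** *Take Assumption 1. Given $\theta^\circ$, spend $O(ND^2)$ arithmetic operations once on the first $N-1$ points. Then, almost surely, the homotopy for a new point can be followed from $t_*$ through $m$ pivots in*
$$
O\big((N+D)(|\operatorname{supp}\theta^\circ|+(m+1)^2)\big)
$$
*operations. Reading off the conformal set takes a further $O((m+1)N\log N)$.*

Suppose that Assumptions 1–3 hold and $D\le\gamma N$, so that $kL\le D\le\gamma N$. Refitting with a new point then costs $O_P(N^2)$ operations, and an exact conformal set costs $O_P(N^2\log N)$. The ridge formula costs order $N^2$ per test point when $D$ is proportional to $N$.

## 5 Conclusions and future work

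We have bounded the number of pivots in the Lasso homotopies for updates and conformal prediction, and found its exact order for updates in proportional dimension. Three questions remain. First, our upper and lower bounds differ by logarithmic factors when $D\gg N$. Second, Assumption 1 excludes discrete covariates. Finally, Assumption 3 excludes the interpolating limit $\lambda\to0$, where the answer may be different.

## A Further details of the homotopy

We use two standard facts (Tibshirani, 2013). First, if $X$ has a density, then almost surely, for every response vector, the Lasso solution is unique and its active columns are linearly independent. This also applies to submatrices of $X$. Second, the optimality conditions identify the residual as the projection of the response onto $\{r:\|X^\top r\|_\infty\le\lambda\}$. They also give, for a response $y$ with solution $\theta$ and residual $r$,

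$$
y^\top r=\|r\|^2+\lambda\|\theta\|_1,\qquad\text{and hence}\qquad \|r\|\le\|y\|. \tag{3}
$$

Let $\mathcal F_d$ be generated by $y$ and the columns other than $X_d$. The curve $r^d$ is $\mathcal F_d$-measurable.

**Lemma 1.** *Under Assumption 1, the following hold almost surely.*

*(a) The maps $\theta$ and $r$ are continuous, with at most $3^D$ affine pieces. Equation (2) holds, $r$ is 1-Lipschitz, and $I_{\rm upd}=\{t:t\,r_N(t)\le0\}$.*

*(b) We have $\theta_d(t)=0$ if and only if $|X_d^\top r^d(t)|\le\lambda$, and then $r(t)=r^d(t)$. We have $\theta_d(t)>0$ if and only if $X_d^\top r^d(t)>\lambda$. In all cases, $|X_d^\top r^d(t)|\le\lambda+\|X_d\|^2|\theta_d(t)|$.*

*(c) There are at most $2D\,3^D$ pivots, and no two share a value of $t$.*

*Proof.* (a) Continuity follows from uniqueness and local boundedness. For a fixed sign pattern, the optimality conditions are linear in $(t,\theta)$, so the pattern holds on an interval. There
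$$\theta_S=(X_S^\top X_S)^{-1}\big(X_S^\top(y+t\mathbf e)-\lambda\operatorname{sign}\theta_S\big),$$
which gives (2). In particular $\|r'\|\le1$ and $r_N'\ge0$. Next, $r_N(t)=0$ forces $\theta(t)$ to satisfy the optimality conditions for the first $N-1$ points, so it forces $t=t_*$. Since $r_N(t_*)=0$, the sign of $r_N(t)$ is that of $t-t_*$.

(b) If $\theta_d=0$, then $\theta$ solves the problem without column $d$. So $r=r^d$ and $|X_d^\top r^d|\le\lambda$. Conversely, under this inequality the reduced solution, padded with a zero, is optimal for (1).

In general, $r^d$ and $r$ are the projections of $y+t\mathbf e$ and $y+t\mathbf e-\theta_dX_d$ onto the same convex set, namely that of the reduced problem. Projections are monotone and nonexpansive, so
$$\theta_dX_d^\top(r^d-r)\ge0,\qquad \|r^d-r\|\le|\theta_d|\,\|X_d\|.$$
The remaining claims follow.

(c) By (b), the pivots of $d$ solve $|X_d^\top r^d(t)|=\lambda$. As $X_d$ has a density given $\mathcal F_d$, there are almost surely at most two solutions on each affine piece of $r^d$. If $d$ and $d'$ both pivot at $t$, then $r(t)$ equals the residual $\rho(t)$ with both columns deleted. Almost surely $|X_d^\top\rho(t)|=\lambda$ has finitely many solutions. Given $\mathcal F_{d'}$, almost surely none of them satisfies $|X_{d'}^\top\rho(t)|=\lambda$. ∎

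**Proof of Proposition 1.** Mairal and Yu (2012) construct an invertible $Z\in\mathbb R^{D\times D}$ and a response $z$ whose regularization path visits $(3^D+1)/2$ sign patterns. Use the rows of $Z$ as the first $D$ points, with labels zero, and set $x_N=Z^\top z$.

Put $\omega=r_N(t)$. The optimality conditions of (1) are those of the Lasso with design $Z$, response $\omega z$ and penalty $\lambda$. For $\omega>0$, it follows that $\theta(t)/\omega$ is the point of the Mairal–Yu path at penalty $\lambda/\omega$. Along $I_{\rm upd}$, $\omega$ moves continuously from $0$ to $r_N(0)$. Finally, $y_N=r_N(0)+x_N^\top\theta(0)$, and $\theta$ is bounded when $\omega$ is. So $r_N(0)\to\infty$ as $y_N\to\infty$, and every pattern is visited for large $y_N$. ∎

## B Proofs from Section 4

### B.1 The distribution of one column

Given $\mathcal F_d$, the column $X_d$ has a positive product density $F$ on $\mathbb R^N$. This density satisfies $\nabla^2\log F\succeq-K^2I$ and $\nabla\log F(X_d)=s_d$. Taylor's theorem gives

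$$
F(u+v)\ge F(u)\exp\!\big(v^\top\nabla\log F(u)-K^2\|v\|^2/2\big). \tag{4}
$$

Integrating over $u$ gives $\mathbb E[\exp(v^\top s_d)\mid\mathcal F_d]\le\exp(K^2\|v\|^2/2)$. This sub-Gaussian property of the score is known; see Negrea (2022). Hence, for any $\mathcal F_d$-measurable $v$ with $\|v\|\le1$,

$$
\Pr[\,|s_d^\top v|>M\mid\mathcal F_d\,]\le2e^{-M^2/(2K^2)}. \tag{5}
$$

### B.2 Proof of Theorem 1

Fix $d$ and condition on $\mathcal F_d$. Write $\rho=r^d$ and $I_d=\{t:(t,y,\rho(t))\in B\}$. By Lemma 1(b), a pivot $(t,d)$ with $t\in I$ has $t\in I_d$ and $|X_d^\top\rho(t)|=\lambda$.

Consider an affine piece $\rho(t)=p+tq$. If $q=0$, there is almost surely no solution on this piece. Otherwise $X_d^\top q\ne0$ almost surely. For $u^\top q\neq0$, the equation $u^\top(p+tq)=\lambda$ has the single solution
$$\tau(u)=\frac{\lambda-u^\top p}{u^\top q},\qquad\text{with}\qquad \nabla\tau(u)=-\frac{p+\tau(u)q}{u^\top q}\neq0 .$$
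Apply the coarea formula to $\tau$, repeat with $-\lambda$, and sum over pieces. The conditional expected number of solutions in $I_d$ is

$$
\int_{I_d}\sum_{\pm}\frac1{\|\rho\|}\int_{\{u^\top\rho=\pm\lambda\}}|u^\top\rho'|\,F(u)\,d\mathcal H^{N-1}(u)\,dt, \tag{6}
$$

where values of $t$ with $\rho(t)=0$ contribute nothing.

Fix $t$ and take the plus sign. Write $u=w+a\bar\rho$ with $w\perp\rho$, and set
$$g(a):=\frac{a\|\rho\|-\lambda+\Delta}{\Delta}\,|u^\top\rho'|\,F(u),\qquad \frac{\lambda-\Delta}{\|\rho\|}\le a\le\frac{\lambda}{\|\rho\|}.$$
This function is Lipschitz. It vanishes at the left endpoint and equals the inner integrand of (6) at the right endpoint. Since $\|\rho'\|\le1$, almost everywhere
$$|g'(a)|\le F(u)\left(\frac{\|\rho\|\,|u^\top\rho'|}{\Delta}+1+|u^\top\rho'|\,|\bar\rho^\top\nabla\log F(u)|\right).$$
Integrate over $a$ and $w$, and treat the minus sign in the same way. Then (6) is at most

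$$
\mathbb E\left[\int_{I_d}\mathbf 1\{\lambda-\Delta<|X_d^\top\rho|<\lambda\}\left(\frac{|X_d^\top\rho'|}{\Delta}+\frac{|X_d^\top\rho'|\,|s_d^\top\bar\rho|+1}{\|\rho\|}\right)dt\ \middle|\ \mathcal F_d\right].
$$

Where the indicator is one, Lemma 1(b) gives $\rho=r$ in a neighborhood of $t$. So there $t\in I$ and $d\in J(t)$, and $\rho'=r'$ for almost every such $t$. Take expectations and sum over $d$. ∎

### B.3 Useful results for Theorems 2 and 3

In Sections B.3–B.7 we take Assumptions 1–3.

**Lemma 2.** *There are a constant $0<b\le\lambda_0/2$ and an event $\mathcal G$ of probability at least $1-Ce^{-cN}$ on which the following hold. For all $v=(\theta,a)\in\mathbb R^{D}\times\mathbb R$,*

$$
c\sqrt N\|v\|-C\sqrt\ell\,\|\theta\|_1\ \le\ \|X\theta+ay\|\ \le\ C\sqrt N\|v\|+C\sqrt\ell\,\|\theta\|_1 . \tag{7}
$$

*Moreover, $\|\theta(0)\|\le C$, $\|r(0)\|\ge2b\sqrt N$, and $\|r^d(0)\|\ge2b\sqrt N$ for all $d$.*

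*Proof.* Let $\Sigma$ be the second-moment matrix of $(x_1,y_1)$. Assumption 2 gives $\Sigma\preceq K^2I$. For a unit vector $w$, Assumption 1 gives
$$f(x+hw\mid y_1)+f(x-hw\mid y_1)\ge2f(x\mid y_1)e^{-K^2h^2/2}.$$
Integrate over $x$ in a hyperplane orthogonal to $w$, and then over $h\in\mathbb R$. This shows that the conditional density of $x_1^\top w$ is at most $K$, so its conditional variance is at least $1/(12K^2)$. Therefore
$$\|\Sigma^{1/2}v\|\ge\max\{\|\theta\|/(4K),\ |a|-K\|\theta\|\}\ge c\|v\|.$$

We now use the matrix deviation inequality (Liaw et al., 2017). Suppose $A$ has $N$ independent rows, each with identity second-moment matrix and sub-Gaussian norm at most $K'$. For a bounded set $U$, with probability at least $1-2e^{-z^2}$,
$$\sup_{u\in U}\big|\|Au\|-\sqrt N\|u\|\big|\le C_0K'^2\big(W(U)+z\sup_{u\in U}\|u\|\big),$$
where $W$ is the Gaussian width and $C_0$ is absolute.

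For a small constant $\epsilon$, put $h^2=2\log(e+D/(\epsilon^2N))$ and $U_0=\{v:\|v\|\le1,\ \|\theta\|_1\le\epsilon\sqrt N/h\}$. A standard Gaussian $g$ satisfies $\mathbb E(|g|-h)_+^2\le e^{-h^2/2}$. So
$$W(U_0)\le1+\epsilon\sqrt N+\sqrt{De^{-h^2/2}}\le1+2\epsilon\sqrt N .$$
The Sudakov–Fernique inequality gives $W(\Sigma^{1/2}U_0)\le K\,W(U_0)$. Take $A=[X\ y]\Sigma^{-1/2}$, $U=\Sigma^{1/2}U_0$ and $z=\epsilon\sqrt N$. For $N\ge\epsilon^{-2}$, homogeneity gives, for all $v$,
$$\big|\|X\theta+ay\|-\sqrt N\|\Sigma^{1/2}v\|\big|\le C\big(\epsilon\sqrt N\|v\|+h\|\theta\|_1\big),$$
with $C$ independent of $\epsilon$. Choosing $\epsilon$ small proves (7), since then $h^2\le C\ell$. Smaller $N$ are covered by increasing the constant in the probability bound.

On this event $\|y\|\le C\sqrt N$. Let $(\theta,r)$ be the solution and residual at $t=0$, with or without a deleted column. By (3) and Assumption 3,
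$$\sqrt\ell\,\|\theta\|_1\le\frac{\|y\|\|r\|}{\lambda_0\sqrt N}\le C\|r\|.$$
Applying (7) to $(-\theta,1)$ gives $c\sqrt{N(1+\|\theta\|^2)}\le C\|r\|\le C\sqrt N$. This proves the remaining claims. ∎

**Lemma 3.** *For all $z\ge0$, $\Pr[|t_*|\ge z]\le Ce^{-cz^2}+Ce^{-cN}(1+z)^{-4}$.*

*Proof.* Given the first $N-1$ points, $t_*$ is sub-Gaussian with parameter $K(1+\|\theta^\circ\|^2)^{1/2}$. The function $N\mapsto N\log(e+D/N)$ is increasing, so Lemma 2 applies to these points. On its event $\mathcal G^\circ$ we have $\|\theta^\circ\|\le C$, which gives the first term. In all cases (3) gives $\|\theta^\circ\|\le\sum_{n<N}y_n^2/\lambda$. By Cauchy–Schwarz, $\mathbb E[(1+|t_*|)^4\mathbf 1_{(\mathcal G^\circ)^c}]\le Ce^{-cN}$. Markov's inequality gives the second term. ∎

We next record two bounds on $\Gamma$. Take $\Delta=b\sqrt{N/\Lambda}$ for some $\Lambda\in[1,N]$, so that $\Delta\le\lambda/2$. On $\mathcal G$, and for $|t|\le b\sqrt N$, the Lipschitz property gives $\|r(t)\|\ge b\sqrt N$. In that case,

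$$
\Gamma(t)\le\frac C{\sqrt N}\sum_{d\in J(t)}\Big(\xi_d'(t)^2+\Lambda+(s_d^\top\bar r(t))^2\Big). \tag{8}
$$

In general, $d\in J(t)$ implies $\|r(t)\|\ge\lambda/(2\|X_d\|)$. So, for all $t$,

$$
\Gamma(t)\le\Gamma_{\max}:=\sum_{d=1}^D\left(\frac{\|X_d\|}{\Delta}+\frac{2\|X_d\|(\|X_d\|\|s_d\|+1)}{\lambda}\right),\qquad \|\Gamma_{\max}\|_{L^4}\le CDN. \tag{9}
$$

The moment bound follows from Hölder's inequality, because the entries of $X_d$ and $s_d$ are sub-Gaussian.

### B.4 Proof of Theorem 2 (General dimension)

Take $\Lambda=L$. Under the hypothesis of either part, $L\le\sqrt N$. We use Lemmas 4 and 5, which are proved in the next two subsections.

(a) Fix $|t|\le T\le b\sqrt N$. By (2), $\sum_{d\in J}\xi_d'^2=\|X_J^\top(I-\Pi_S)\mathbf e\|^2$. Combining (8) with Lemma 5 and then Lemma 4 gives
$$\mathbb E[\Gamma(t)\mathbf 1_{\mathcal G}]\le CL\,(k+\mathbb E|S(t)|)/\sqrt N .$$
Since $D\le ke^L\le ke^{\sqrt N}$, (9) gives $\mathbb E[\Gamma(t)\mathbf 1_{\mathcal G^c}]\le CDNe^{-cN}\le Ck/\sqrt N$.

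Let $\mu:=\mathbb E\operatorname{Piv}([-T,T])$, which is finite by Lemma 1(c). A feature can enter only at a pivot, so $\mathbb E|S(t)|\le k+\mu$. Theorem 1 now gives
$$\mu\le CTL(2k+\mu)/\sqrt N .$$
If the constant in the condition on $T$ is small enough, the coefficient of $\mu$ on the right is at most $1/2$. Rearranging proves (a).

(b) Let $Y=\max_n|y_n|$. Both intervals lie in $I_{\rm upd}\cup[-2Y,2Y]$. Apply (a) with $T=C_1\sqrt{\log(ND)}$, which is allowed because $L\le C\log(ND)$. Theorem 1 applies to the parts of $I_{\rm upd}$ and $[-2Y,2Y]$ outside $[-T,T]$. By Cauchy–Schwarz, their expected number of pivots is at most
$$\|\Gamma_{\max}\|_{L^2}\int_{|t|>T}\Big(\Pr[|t_*|\ge|t|]^{1/2}+\Pr[2Y\ge|t|]^{1/2}\Big)dt .$$
Use (9), Lemma 3 and $\Pr[2Y\ge z]\le2Ne^{-z^2/(4K^2)}$. The display is at most $CDN(\sqrt Ne^{-cT^2}+e^{-cN})$, which is at most $C/\sqrt N$ for large $C_1$. ∎

### B.5 General dimension: few features are nearly active

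**Lemma 4.** *Let $\Delta=b\sqrt{N/L}$. For each fixed $t$,*
$$
\mathbb E\Big[\mathbf 1\{\|r(t)\|\ge b\sqrt N\}\sum_{d\in J(t)}\big(L+(s_d^\top\bar r(t))^2\big)\Big]\le CL\,(k+\mathbb E|S(t)|).
$$

*Proof.* Fix $d$, condition on $\mathcal F_d$, and write $\rho=r^d(t)$. By Lemma 1(b), $d\in J(t)$ exactly when $\lambda-\Delta<|X_d^\top\rho|<\lambda$, and then $r(t)=\rho$. So we may assume $\|\rho\|\ge b\sqrt N$.

Put $\zeta=s_d^\top\bar\rho$ and $M=K\sqrt{2L}$. Integrating (5) gives
$$\mathbb E[(L+\zeta^2)\mathbf 1\{|\zeta|>M\}\mid\mathcal F_d]\le CLe^{-L}.$$

Let $a=\Delta/\|\rho\|\le L^{-1/2}$. Translation by $\pm a\bar\rho$ maps the slab $\{\lambda-\Delta<\pm u^\top\rho<\lambda\}$ into the half-space $\{\pm u^\top\rho>\lambda\}$, where $d$ is active. By (4),
$$\Pr[d\in S(t)\mid\mathcal F_d]\ge e^{-aM-K^2a^2/2}\Pr[d\in J(t),\,|\zeta|\le M\mid\mathcal F_d].$$
The exponent is bounded, since $aM\le\sqrt2K$ and $a\le1$. So feature $d$ contributes at most $CL(\Pr[d\in S(t)]+e^{-L})$. Sum over $d$ and use $De^{-L}\le k$. ∎

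### B.6 General dimension: correlations move slowly

**Lemma 5.** *Let $V=\sum_d(x_{Nd}^2-K^2L)_+$. Then $\mathbb EV\le K^2k$. On $\mathcal G$, for all $J,S\subseteq[D]$,*
$$\|X_J^\top(I-\Pi_S)\mathbf e\|^2\le C\big((|J|+|S|)L+V\big).$$

*Proof.* Assumption 2 gives $\mathbb EV\le2K^2De^{-L}\le K^2k$. For every set $A$,
$$\|X_A^\top\mathbf e\|^2=\sum_{d\in A}x_{Nd}^2\le K^2L|A|+V.$$
Since $k\le\min(N,D)$, we have $\ell\le2L$. Apply (7) with $a=0$ to vectors supported on $A$. This gives $\|X_A\|_{\rm op}^2\le C(N+|A|L)$. It also gives $X_A^\top X_A\succeq cNI$ whenever $|A|L\le c_1N$, for a small constant $c_1$.

If $|S|L\le c_1N$, then $\|\Pi_S\mathbf e\|^2\le\|X_S^\top\mathbf e\|^2/(cN)$. Otherwise $\|\Pi_S\mathbf e\|^2\le1\le|S|L/(c_1N)$. In both cases $N\|\Pi_S\mathbf e\|^2\le C(|S|L+V)$. Finally,
$$\|X_J^\top(I-\Pi_S)\mathbf e\|^2\le2\|X_J^\top\mathbf e\|^2+C(N+|J|L)\|\Pi_S\mathbf e\|^2,$$
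and $\|\Pi_S\mathbf e\|\le1$ completes the proof. ∎

### B.7 Proof of Theorem 3: upper bound

Take $\Lambda=1$. Since $D\le\gamma N$, (7) gives $\|X\|_{\rm op}\le C\sqrt N$ on $\mathcal G$, so $\sum_d\xi_d'^2\le CN$ there. For $|t|\le b\sqrt N$, (8) and Lemma 1(b) give
$$\Gamma(t)\mathbf 1_{\mathcal G}\le\frac C{\sqrt N}\Big(N+\sum_{d=1}^D\big(s_d^\top\overline{r^d(t)}\big)^2\Big).$$
By (5), each summand has $L^2$ norm at most $C$. Using (9) off $\mathcal G$, we find $\|\Gamma(t)\|_{L^2}\le C\sqrt N$ for $|t|\le b\sqrt N$. For all $t$, (9) gives $\|\Gamma(t)\|_{L^2}\le CN^2$. Theorem 1 and Lemma 3 now yield
$$\mathbb E\operatorname{Piv}(I_{\rm upd})\le\int_{\mathbb R}\|\Gamma(t)\|_{L^2}\Pr[|t_*|\ge|t|]^{1/2}dt\le C\sqrt N+CN^2e^{-cN}\le C\sqrt N. \qquad ∎$$

### B.8 Lower bounds: Theorem 3 and Proposition 2

A feature whose sign differs between $\theta(0)$ and $\theta^\circ$ has a pivot in $I_{\rm upd}$. So it suffices to count such features.

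Fix $d$. Let $u=r^d(0)$, which is nonzero whenever $y\ne0$. We discard the event $y=0$, on which $\bar u=0$ and the lower bounds below are trivial. Let $v$ be the Lasso residual with both row $N$ and column $d$ deleted, padded by $v_N=0$. Both vectors are $\mathcal F_d$-measurable. By Lemma 1(b), applied with and without row $N$, the sign of feature $d$ differs whenever $X_d$ lies in
$$E_d:=\{x\in\mathbb R^N:\text{exactly one of }x^\top u>\lambda\text{ and }x^\top v>\lambda\text{ holds}\}.$$
Put $\eta_d=|\bar u_N|$. Write $v=\alpha\bar u+\beta w$, where $w\perp u$ is a unit vector and $\beta\ge0$.

**Lemma 6.** *Let $x\in\mathbb R^N$, $a_0=\lambda/\|u\|-x^\top\bar u$ and $0<h\le1$. The set of $(a,a')\in[a_0-h,a_0+h]\times[-1,1]$ with $x+a\bar u+a'w\in E_d$ has area at least $\eta_dh/2$.*

*Proof.* The condition involving $u$ reads $a>a_0$. Suppose $\alpha\le0$, and fix $a'$. The condition involving $v$ then either holds for all $a\le a_0$ or fails for all $a\ge a_0$. So the area is at least $2h$.

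Suppose $\alpha>0$. The second condition reads $a>a_1(a')$, where $a_1$ is affine with slope of magnitude
$$\beta/\alpha\ge\beta/\|v\|=\operatorname{dist}(\bar u,\operatorname{span}v)\ge\eta_d .$$
The last step uses $v_N=0$. Hence $|a_1(a')-a_0|\ge\eta_d/2$ on a subset of $[-1,1]$ of measure at least one. Each such $a'$ contributes length at least $\min(h,\eta_d/2)\ge\eta_dh/2$. ∎

**Proof of the lower bound in Theorem 3.** For constants $R$ and $M$ chosen below, let $Q=[-R,R]\times[-1,1]$ and
$$H_d=\big\{\big|\lambda/\|u\|-X_d^\top\bar u\big|\le R-1\big\}.$$
By translation invariance of Lebesgue measure,
$$\Pr[X_d\in E_d\mid\mathcal F_d]=\frac1{4R}\int_Q\int_{\mathbb R^N}(\mathbf 1_{E_d}F)(x+a\bar u+a'w)\,dx\,da\,da'.$$
Restrict to those values $x$ of $X_d$ for which $H_d$ holds and $|s_d^\top\bar u|,|s_d^\top w|\le M$. Apply (4), Lemma 6 with $h=1$, and (5). For a constant $c_{R,M}>0$, we obtain

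$$
\Pr[X_d\in E_d]\ge c_{R,M}\Big(\mathbb E[\eta_d\mathbf 1_{H_d}]-4e^{-M^2/(2K^2)}\,\mathbb E\eta_d\Big). \tag{10}
$$

Permuting the data points permutes the entries of $u$ and preserves $H_d$. Therefore
$$\mathbb E\eta_d\le N^{-1/2},\qquad \mathbb E[\eta_d\mathbf 1_{H_d}]=\mathbb E[\|\bar u\|_1\mathbf 1_{H_d}]/N .$$

On $\mathcal G$ we have $\|\theta(0)\|\le C$, so at least $D/2$ features satisfy $|\theta_d(0)|\le C/\sqrt N$. For these features, Lemma 1(b) gives $|X_d^\top u|\le C\sqrt N$. Also $\|u\|\ge2b\sqrt N$ and $\lambda\le\gamma\sqrt N$. So, for a large constant $R$, the event $H_d$ holds for at least $D/2$ features.

Choose a constant $\tau$ with $\mathbb E[y_1^2\mathbf 1\{|y_1|>\tau\}]\le b^2/10$. With probability at least $0.9$, we have $\sum_ny_n^2\mathbf 1\{|y_n|>\tau\}\le b^2N$. If this event and $\mathcal G$ both hold, then (3) gives, for every $d$,
$$\|u\|^2\le y^\top u\le\tau\|u\|_1+b\sqrt N\|u\|\le\tau\|u\|_1+\|u\|^2/2,$$
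so that $\|\bar u\|_1\ge b\sqrt N/\tau$. For large $N$ the two events hold together with probability at least $0.8$. Thus
$$\sum_d\mathbb E[\eta_d\mathbf 1_{H_d}]\ge\frac{0.4\,bD}{\tau\sqrt N}.$$
Choose $M$ so that $4e^{-M^2/(2K^2)}\le0.2\,b/\tau$. Summing (10) over $d$ gives a lower bound of $cD/\sqrt N\ge c\sqrt N$. ∎

**Proof of Proposition 2.** Given $\mathcal F_d$, the pair $(X_d^\top\bar u,X_d^\top w)$ is standard Gaussian, and it determines whether $X_d\in E_d$. Apply Lemma 6 with $x=0$, $a_0=\lambda/\|u\|$ and $h=1/(1+a_0)$. On the resulting rectangle the Gaussian density is at least $ce^{-a_0^2/2}$. By the Mills ratio bound,
$$\Pr[X_d\in E_d\mid\mathcal F_d]\ge c\,\eta_d\frac{e^{-a_0^2/2}}{1+a_0}\ge c\,\eta_d\Pr[d\in S(0)\mid\mathcal F_d].$$
The last probability depends only on $\|u\|$. By rotation invariance, $\bar u$ is uniform on the sphere and independent of $\|u\|$. In particular $\mathbb E\eta_d\ge c/\sqrt N$. Take expectations and sum over $d$. ∎

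## C Computation time of the homotopy

**Proof of Proposition 3.** Let $(X^\circ,y^\circ)$ be the first $N-1$ points. Put $G=X^{\circ\top}X^\circ$, $A=\operatorname{supp}\theta^\circ$ and $\omega=r_N(t)$. Then
$$\xi=X^{\circ\top}y^\circ-G\theta+\omega x_N .$$
The matrix $G_{AA}$ is invertible, so we can solve the rows in $A$ for $\theta_A$. This expresses $\theta$, $\xi$ and $r$ as affine functions of $\omega$ and
$$z:=\big(\xi_A-\xi_A(t_*),\ \theta_{A^c}\big)\in\mathbb R^D .$$
The coefficients of $z$ do not involve the new point. They and $G_{AA}^{-1}$ take $O(ND^2)$ operations to compute once. The coefficients of $\omega$ then take $O((N+D)(|A|+1))$ operations for each new point.

After $j$ pivots, $z$ vanishes outside the set $H$ of features that have pivoted, and $|H|\le\min(j,D)$. On the current piece, $(z_H,\omega)$ solves $|H|+1$ linear equations. For each $d\in H$, one of these is $\theta_d=0$ or $\xi_d=\pm\lambda$. The last is $\omega+x_N^\top\theta=y_N+t$. This system is equivalent to the optimality equalities for the current signed support. It is nonsingular because the active columns of $X$ are linearly independent.

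By Lemma 1(c), pivots occur one at a time. Each pivot either replaces one equation, or adds one equation and one unknown. So the system and its inverse can be updated in $O(D+(|H|+1)^2)$ operations. The values and slopes of $\theta$, $\xi$ and $r$, and hence the next pivot, take $O((N+D)(|H|+1))$ operations. Summing over $j\le m$ gives the first bound.

On each piece, each comparison between $|r_n|$ and $|r_N|$ changes at most a constant number of times. Sorting these times determines the rank of $|r_N|$ throughout the piece in $O(N\log N)$ operations. ∎
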